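# On the Limits of SURE-Type Shrinkage with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of many normal means whose unequal variances are each estimated with $m$ degrees of freedom. The double shrinkage estimators of Jing, Li, Pan and Zhou (2016) compete with an oracle that shrinks all means by the same factor. We determine what can be guaranteed, under their moment conditions, when the oracle's factor increases from zero to one with the true variance. The smallest multiple of the oracle risk that any estimator can guarantee asymptotically is the value of a one-coordinate minimax problem, and it always exceeds one. For the parametric oracle of Xie, Kou and Brown (2012), this multiple is infinite for $m\le3$, lies between $1.27$ and $1.37$ for $m=4$, and equals $1+1/(2m)+O(m^{-2})$ for large $m$. For more general factors, under regularity conditions, we characterize when the multiple is finite and identify its first-order excess as a ratio of Fisher informations.

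KEY WORDS: Compound decision; Double shrinkage; Heteroscedasticity; Lower bound; Oracle inequality.

## 1 Introduction

Let
$$X_i\sim N(\theta_i,\sigma_i^2),\qquad S_i\sim\sigma_i^2\chi^2_m,\qquad i=1,\dots,p,\tag{1}$$
be independent, with all parameters unknown. Such data arise from $p$ normal samples of size $m+1$, where $p$ is typically large and $m$ small. Since James and Stein (1961) and Efron and Morris (1975), the means have usually been estimated by shrinking the $X_i$ toward a common location, with noisier coordinates shrunk more. For known variances, Xie, Kou and Brown (2012) showed that minimizing Stein's unbiased risk estimate (SURE) is asymptotically optimal in the class
$$X_i-\frac{\sigma_i^2}{\sigma_i^2+\lambda}(X_i-\mu).\tag{2}$$

Jing, Li, Pan and Zhou (2016) asked whether this theory extends to unknown variances. They proposed estimators that shrink both means and variances, and gave an optimality theorem within the resulting class. Their prior variance for $\theta_i$ is proportional to $\sigma_i^2$, so their class for the means is
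$$X_i-\beta(X_i-\mu),\tag{3}$$
with one factor $\beta$ for all coordinates. The best rule in (3) can be arbitrarily worse than the best rule in (2). This leaves open whether a better use of the $S_i$ can recover the guarantee for (2), exactly or up to a constant.

Later work with unknown variances mostly targets a Bayes rule that observes $(X_i,S_i)$ but not $\sigma_i^2$; see Gu and Koenker (2017), Banerjee et al. (2020), Ho (2025) and Zhao and Sugasawa (2026). Wang and Fuller (2003) and Bell (2008) studied the effect of estimated variances on particular small area predictors. The closest comparison is that of Chen, Deb and Ignatiadis (2026). They bound the squared excess root mean squared error of a plug-in nonparametric estimator, relative to a known-variance oracle, by $1/p+1/m$ up to constants and logarithms. They take the variances to be bounded away from zero and infinity and the means to be drawn independently of them. Their matching lower bound concerns that particular estimator.

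Our lower bounds apply to all estimators, and our upper bounds allow any relation between means and variances. There are three main findings.

(i) We characterize the best constant in an oracle inequality against a variance-dependent shrinkage factor. It always exceeds one, so the constant factor in (3) is essential for exact asymptotic optimality.

(ii) For the class (2), a finite constant exists exactly when there are at least five replicates. With fewer replicates and variances in $[1,L]$, the best constant has order $L^{1-m/4}$.

(iii) For smooth factors we find the sharp first-order constant as $m\to\infty$. For (2) we give explicit bounds for every $m\ge4$.

Section 2 gives the characterization. Section 3 treats small $m$ and Section 4 the sharp constants. Section 5 contains the proofs.

## 2 Oracle inequalities for variance-dependent shrinkage

The sequence $(\theta_i,\sigma_i^2)_{i\ge1}$ is nonrandom. Write $\langle a_i\rangle=p^{-1}\sum_{i\le p}a_i$ and $R_p(\hat{\boldsymbol\theta})=E\langle(\hat\theta_i-\theta_i)^2\rangle$. We use the conditions of Jing et al. (2016):

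- **(C1)** $\limsup_p\langle\sigma_i^8\rangle<\infty$;
- **(C2)** $\limsup_p\langle\theta_i^2\sigma_i^2\rangle<\infty$;
- **(C3)** $\limsup_p\langle|\theta_i|^{2+\delta}\rangle<\infty$ for some $\delta>0$.

A *profile* is a continuous nondecreasing function $b:(0,\infty)\to(0,1)$ with $b(0+)=0$ and $b(\infty)=1$. With $\tau=\sigma^2$, the known-variance rule $X-b(\kappa\tau)(X-\mu)$ has risk
$$r_{\kappa,\mu}(\theta,\tau)=\{1-b(\kappa\tau)\}^2\tau+b(\kappa\tau)^2(\theta-\mu)^2 .$$
The oracle risks for the profile $b$ and for the class (3) are
$$R_p^b=\inf_{\kappa>0,\,\mu}\langle r_{\kappa,\mu}(\theta_i,\tau_i)\rangle,\qquad 
R_p^0=\inf_{\beta\in[0,1],\,\mu}\langle(1-\beta)^2\tau_i+\beta^2(\theta_i-\mu)^2\rangle .$$

The main examples are $b_\alpha(t)=t^\alpha/(1+t^\alpha)$, $\alpha>0$. They come from normal priors with variance proportional to $\sigma^{2(1-\alpha)}$. The class (2) is the case $\alpha=1$, and the prior of Jing et al. is the boundary case $\alpha=0$.

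Let $I\subset(0,\infty)$ be nonempty. Define $C_m(b;I)$ as the infimum of all $C\ge0$ for which some sequence of estimators satisfies
$$\limsup_{p\to\infty}\{R_p(\hat{\boldsymbol\theta})-C\,R_p^b\}\le0\tag{4}$$
for every parameter sequence that obeys (C1)–(C3) and has all variances in $I$. The estimators may use all the data and may depend on $m$, $b$ and $I$. The infimum of the empty set is $\infty$. We write $C_m(b)$ when $I=(0,\infty)$.

For a single coordinate, let $R(d;\theta,\tau)$ be the mean squared error of a rule $d$ based on $(X,S)$. Put $r=r_{1,0}$ and
$$V_m(b;J)=\inf_d\ \sup_{\theta\in\mathbb R,\ \tau\in J}\frac{R(d;\theta,\tau)}{r(\theta,\tau)} .$$

**Theorem 1.** For every $m\ge1$, every profile $b$ and every $I$,
$$C_m(b;I)=\sup_{\kappa>0}V_m(b;\kappa I).$$
If this number is finite, one sequence of estimators satisfies both (4) with $C=C_m(b;I)$ and $\limsup_p\{R_p(\hat{\boldsymbol\theta})-R_p^0\}\le0$, for all parameter sequences in the definition. If $C<C_m(b;I)$, every sequence of estimators violates (4) at some parameter sequence taking finitely many values.

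**Remark.** For $I=(0,\infty)$, the optimal estimator uses the other coordinates only to choose a location and a scale, or to choose a member of (3). Further pooling of the variances can help at particular configurations, but it cannot lower the constant.

The lower bounds on $C_m(b)$ also hold under the combined loss for means and variances used by Jing et al., with their oracle variance risk added to $R_p^b$. To see this, multiply the means in the counterexample by $\epsilon$ and the variances by $\epsilon^2$. The violation of (4) then has order $\epsilon^2$, while the added term is $O(\epsilon^4)$.

The next result shows that exact optimality fails even with only two possible variances.

**Theorem 2.** If $I$ has at least two points, then $C_m(b;I)>1$ for every $m$ and every profile $b$.

## 3 Shrinkage with few replicates

Whether any finite constant is possible depends on how quickly the oracle discounts noisy observations.

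**Theorem 3.** Let $b$ be a profile, and put $\Lambda=\liminf_{t\to\infty}t^{m/4}\{1-b(t)\}$.

(a) If $\Lambda=0$, then $C_m(b)=\infty$.

(b) If $\Lambda>0$ and $t\log\{1/b(t)\}$ is bounded as $t\downarrow0$, then $C_m(b)<\infty$.

In particular, $C_m(b_\alpha)<\infty$ if and only if $m\ge4\alpha$.

Thus the class (2) requires $m+1\ge5$ replicates. The semiparametric oracle of Xie, Kou and Brown (2012) allows every monotone factor, and hence every $b_\alpha$. It therefore cannot be matched within a constant for any fixed $m$.

For (2), we can also give the rate at which the constant diverges.

**Theorem 4.** For $m\in\{1,2,3\}$ and $L\ge2$,
$$\tfrac1{24}L^{1-m/4}\le C_m(b_1;[1,L])\le15\,L^{1-m/4}.$$

For comparison, give half of the coordinates $(\theta,\tau)=(0,L)$ and a quarter each $(\pm\sqrt L,1)$. Then $R_p^0\ge L/4$, whereas $\kappa=L^{-1/2}$ gives $R_p^{b_1}\le3/2$. So the benchmark (3) can lose a factor of order $L$. By Theorems 3 and 4, each of the first four degrees of freedom reduces this exponent by exactly $1/4$.

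## 4 Sharp constants

**Theorem 5.** Let $b$ be a profile for which $\ell(u)=\log[b(e^u)/\{1-b(e^u)\}]$ has bounded derivatives of orders one, two and three. Then
$$\lim_{m\to\infty}m\{C_m(b)-1\}=\sup_{t>0}\frac{2t^2b'(t)^2}{b(t)\{1-b(t)\}} .$$
For $b_\alpha$ the limit is $\alpha^2/2$.

A Bernoulli variable with success probability $b(\tau)$ carries Fisher information $b'^2/\{b(1-b)\}$ about $\tau$, and $S$ carries $m/(2\tau^2)$. To first order, $C_m(b)-1$ is the largest ratio of these two informations.

For $b_1$ there is an explicit rule for every $m\ge4$. Put $k=m/2$ and $Z=S/2$, and define
$$P_j(z)=\frac{\Gamma(k)\,z^{1-k}}{\Gamma(k-2+j)}\int_0^z y^{k-3+j}(z-y)e^{-(z-y)}\,dy,\qquad j=0,1,2,$$
except that $P_0(z)=e^{-z}$ when $m=4$. We shall see that $P_0(Z)$ and $P_2(Z)$ are nonnegative unbiased estimators of $\{1-b_1(\tau)\}^2$ and $b_1(\tau)^2$. The rule is
$$d=\frac{\sqrt{P_0(Z)}}{\sqrt{P_0(Z)}+\sqrt{P_2(Z)}}\,X.\tag{5}$$

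**Theorem 6.** We have $1.27<C_4(b_1)\le49/36$. For $m\ge5$,
$$1+\frac{m-2}{(m+2)(2m+1)}\le C_m(b_1)\le\frac12\left(1+\sqrt{\frac{m-2}{m-4}}\right).\tag{6}$$
The rule (5) has risk at most the stated upper bound times $r(\theta,\tau)$, at every $(\theta,\tau)$.

Both sides of (6) equal $1+1/(2m)+O(m^{-2})$. We do not have a closed form for $C_m(b_1)$ at finite $m\ge4$. Table 1 evaluates the bounds. Its last column corresponds to the 27 replicates in the gene expression data of Jing et al.

Table 1. *Bounds on $C_m(b_1)$, rounded outward.*

| $m$ | $\le3$ | 4 | 6 | 10 | 26 |
|---|---|---|---|---|---|
| Lower | $\infty$ | 1.270 | 1.038 | 1.031 | 1.016 |
| Upper | $\infty$ | 1.362 | 1.208 | 1.078 | 1.023 |

## 5 Proofs

Throughout, $k=m/2$, and rules are written as functions of $(X,Z)$. The density of $Z$ is $f_\tau(z)=z^{k-1}e^{-z/\tau}/\{\Gamma(k)\tau^k\}$. By independence, the rule $d=\{1-h(Z)\}X$ has risk
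$$R(d;\theta,\tau)=\tau E_\tau(1-h)^2+\theta^2E_\tau h^2.\tag{7}$$
Hence $R\le Cr$ whenever $E_\tau(1-h)^2\le C\{1-b(\tau)\}^2$ and $E_\tau h^2\le Cb(\tau)^2$.

For a prior $G$ on $(\theta,\tau)$, let $B(G)$ be the Bayes risk based on $(X,Z)$, and let $r(G)=\int r\,dG$. If $G$ is carried by $\mathbb R\times J$, then $V_m(b;J)\ge B(G)/r(G)$.

**Lemma 1.** (a) Suppose $\tau$ lies in a compact subset of $(0,\infty)$ and $\theta\mid\tau\sim N(0,\tau\{1-b(\tau)\}/b(\tau))$. Then $X\mid\tau\sim N(0,\tau/b(\tau))$, and
$$r(G)=E[\tau\{1-b(\tau)\}],\qquad B(G)=r(G)+E[X^2\operatorname{Var}\{b(\tau)\mid X,Z\}].$$

(b) Suppose $\tau\le v$ and $\theta\mid\tau\sim N(0,v-\tau)$. With $T=\tau/v$,
$$B(G)/v=E\,T(1-T)+E\operatorname{Var}(T\mid Z),\qquad r(G)/v=E\,T(1-T)+E\{T-b(\tau)\}^2 .$$

*Proof.* Let $\theta\mid\tau\sim N(0,\tau(1-c)/c)$, where $c=c(\tau)\in(0,1]$. Then $X\mid\tau\sim N(0,\tau/c)$ and $\theta\mid(X,Z,\tau)\sim N((1-c)X,\tau(1-c))$. The law of total variance gives
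$$B(G)=E\,\tau(1-c)+E[X^2\operatorname{Var}(c\mid X,Z)].$$
For (a) take $c=b$. For (b) take $c=T$; then $X\sim N(0,v)$ is independent of $(\tau,Z)$. The formulas for $r(G)$ follow by substitution. $\square$

**Lemma 2** (van Trees inequality; see Gill and Levit, 1995). Let $f(z\mid t)$ be a smooth parametrization of the gamma scale family, with Fisher information $\mathcal I(t)$. Let $t$ have density $\pi$, positive in the interior of a bounded interval. Suppose $\psi$ is continuously differentiable on the closed interval, and $q\pi$ is absolutely continuous and vanishes at both ends. Then
$$E\operatorname{Var}\{\psi(t)\mid Z\}\ge\frac{(E\,q\psi')^2}{E\,q^2\mathcal I+E\{(q\pi)'/\pi\}^2},$$
provided the denominator is finite.

*Proof.* Let $\hat\psi=E(\psi\mid Z)$. Integration by parts gives $E[(\hat\psi-\psi)\,\partial_t(q\pi f)/(\pi f)]=E\,q\psi'$. Apply the Cauchy–Schwarz inequality, using that the score has mean zero given $t$. $\square$

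For an integer $M\ge1$, let $\Theta_p(M)$ consist of the configurations with all $\tau_i\in I$ and $\langle(\theta_i^2+\tau_i)^{1+1/M}\rangle\le M$. On this set, for every $N>0$,
$$\langle\theta_i^2+\tau_i\rangle\le M,\qquad\langle(\theta_i^2+\tau_i)1\{\theta_i^2+\tau_i>N\}\rangle\le MN^{-1/M}.\tag{8}$$
The next lemma adapts SURE tuning. It estimates a bound on the risk of each candidate, so the candidates need no smoothness.

**Lemma 3.** Suppose finitely many rules $d_j$ satisfy
$$R(d_j;\theta,\tau)\le\rho_j(\theta,\tau):=\tau F_j(\tau)+(\theta-\mu_j)^2H_j(\tau)$$
on $\mathbb R\times I$, where $F_j,H_j$ are continuous on $[0,\infty]$. For every $M$ and $\epsilon>0$ there are estimators such that, for all large $p$,
$$R_p(\hat{\boldsymbol\theta})\le\min_j\langle\rho_j(\theta_i,\tau_i)\rangle+\epsilon\quad\text{on }\Theta_p(M).$$

*Proof.* The functions $E_\tau e^{-sZ}=(1+s\tau)^{-k}$, $s\ge0$, span a dense subspace of $C[0,\infty]$. To check this, let a finite signed measure $\nu$ annihilate them. Letting $s\to\infty$ shows that $\nu\{0\}=0$. Comparing $s\downarrow0$ with $s=0$ shows that $\nu\{\infty\}=0$. Uniqueness of Laplace transforms gives $\int\tau^{-k}e^{-z/\tau}\nu(d\tau)=0$ for $z>0$, and a second application gives $\nu=0$.

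Given $\eta>0$, we can therefore choose bounded functions $a_j,c_j$ with $|E_\tau a_j-F_j(\tau)|\le\eta$ and $|E_\tau c_j-H_j(\tau)|\le\eta$ for all $\tau$.

For bounded $a$, put $\tilde a(z)=z^{1-k}\int_0^zy^{k-1}a(y)\,dy$. Fubini's theorem gives the standard gamma identity $E_\tau\tilde a=\tau E_\tau a$. Also $|\tilde a(z)|\le z\sup|a|/k$. Define
$$U_j=\langle\tilde a_j(Z_i)-\tilde c_j(Z_i)+(X_i-\mu_j)^2c_j(Z_i)\rangle .$$
Then $|EU_j-\langle\rho_j\rangle|\le2\eta(M+\mu_j^2)$.

Clip $d_j$ to $[-N,N]$, and let $L_j$ be the average loss of the clipped rule applied to each coordinate. Clipping does not increase the loss when $|\theta|\le N$, and otherwise the clipped loss is at most $4\theta^2$. By (8), $EL_j\le\langle\rho_j\rangle+4MN^{-2/M}$.

For independent centered variables and $1\le q\le2$, von Bahr and Esseen (1965) proved that $E|\sum\xi_i|^q\le2\sum E|\xi_i|^q$. The summands of $U_j$ are bounded by a constant times $1+X_i^2+Z_i$, and those of $L_j$ by $2N^2+2\theta_i^2$. Taking $q=1+1/M$ shows that $E|U_j-EU_j|$ and $E|L_j-EL_j|$ tend to zero uniformly on $\Theta_p(M)$.

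Use the clipped rule whose index $\hat\jmath$ minimizes $U_j$. Then
$$L_{\hat\jmath}\le\min_j\langle\rho_j\rangle+2\max_j|U_j-\langle\rho_j\rangle|+\max_j|L_j-EL_j|+4MN^{-2/M}.$$
Take expectations, with $\eta$ small and $N$ large. $\square$

**Proof of Theorem 1.** Write $V^*=\sup_\kappa V_m(b;\kappa I)$. The argument combines the compound decision viewpoint of Robbins (1951) with the usual minimax duality. Note first that if $R(d;\cdot)\le Cr$ on $\mathbb R\times\kappa I$, then the rule
$$\mu+\kappa^{-1/2}d(\kappa^{1/2}(X-\mu),\kappa Z)\tag{9}$$
has risk at most $Cr_{\kappa,\mu}$ on $\mathbb R\times I$.

*Upper bound.* Suppose $V^*<\infty$, and fix $M$ and $\epsilon>0$. We claim that a finite set of pairs $(\kappa,\mu)$, not depending on $p$, comes within $4\epsilon$ of $R_p^b$ throughout $\Theta_p(M)$. By (8) and the limits of $b$, we can choose positive $\kappa_0,\eta,\kappa_1,\kappa_2$ with the following properties on $\Theta_p(M)$.

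1. $\langle r_{\kappa_0,0}\rangle\le\langle\tau_i\rangle+\epsilon$.
2. If $\langle b(\kappa\tau_i)^2\rangle\le\eta$, then $\langle r_{\kappa,\mu}\rangle\ge\langle\tau_i\rangle-\epsilon$. This uses $r_{\kappa,\mu}\ge\tau-2\tau b(\kappa\tau)$ and $\langle\tau_ib(\kappa\tau_i)\rangle\le N\sqrt\eta+MN^{-1/M}$.
3. $\langle b(\kappa_1\tau_i)^2\rangle\le\eta$.
4. $\langle\tau_i\{1-b(\kappa_2\tau_i)\}^2\rangle\le\epsilon$.

Start from any $(\kappa,\mu)$. By property 4 and monotonicity, replacing $\kappa$ by $\min(\kappa,\kappa_2)$ costs at most $\epsilon$. Next replace $\mu$ by its optimal value $\langle b_i^2\theta_i\rangle/\langle b_i^2\rangle$, where $b_i=b(\kappa\tau_i)$. By Cauchy–Schwarz, $\mu^2\langle b_i^2\rangle\le M$.

If $\langle b_i^2\rangle\le\eta$, switching to $(\kappa_0,0)$ costs at most $2\epsilon$. Otherwise $\kappa\in[\kappa_1,\kappa_2]$ and $\mu^2\le M/\eta$. On this compact set the functions $\langle r_{\kappa,\mu}\rangle$ are equicontinuous, because $b(e^u)$ is uniformly continuous in $u$. A finite net proves the claim.

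The risk $R_p^0$ is likewise approximated on a finite net of $\{\beta\in[0,1],\ \mu^2\le M\}$, and the rules (3) do not involve the variances. Apply Lemma 3 to these rules together with rules (9) having $C=V^*+1/M$. For $\epsilon$ small we obtain estimators with
$$R_p\le\min\{(V^*+1/M)R_p^b,\ R_p^0\}+1/M\quad\text{on }\Theta_p(M),\text{ for }p\ge p_M .$$

Take $p_M$ strictly increasing, and use the $M$th estimator when $p_M\le p<p_{M+1}$. A sequence obeying (C1)–(C3) lies in $\Theta_p(M)$ for all $p$ once $M$ is large. Along it, $R_p^b\le\langle\tau_i\rangle$ is bounded. Both upper bounds follow.

*Lower bound.* Let $0\le C<C'<V_m(b;\kappa I)$. We first find a finitely supported prior $G$ on $\mathbb R\times\kappa I$ with $B(G)\ge C'r(G)$.

Fix one parameter point $\omega_0$, with sampling law $P$. For each point $\omega$ put
$$K_\omega=\{d\in L^2(P):R(d;\omega)\le C'r(\omega)\}.$$
These sets are convex. They are norm closed by Fatou's lemma, since all sampling laws are equivalent, and so they are weakly closed. The set $K_{\omega_0}$ is bounded, hence weakly compact. The intersection of all $K_\omega$ is empty. It is therefore already empty over some finite set $\Omega$ containing $\omega_0$.

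Consider the vectors in $\mathbb R^\Omega$ that dominate $(R(d;\omega)/r(\omega))_{\omega\in\Omega}$ for some $d$. They form a convex set disjoint from $(-\infty,C')^\Omega$. Separation gives probability weights $w_\omega$ with $\sum w_\omega R(d;\omega)/r(\omega)\ge C'$ for every bounded $d$. The prior $G\{\omega\}\propto w_\omega/r(\omega)$ has a bounded Bayes rule, so $B(G)\ge C'r(G)$.

Rescale $G$ to $\mathbb R\times I$, and draw the parameters independently from it. Given any estimators, clip them to the convex hull of the possible means, which cannot increase their risk. The variables $D_p=R_p-CR_p^b$ are then uniformly bounded. By independence, $ER_p\ge B(G)/\kappa$, while $ER_p^b\le r(G)/\kappa$. The reverse Fatou lemma gives
$$E\limsup_pD_p\ge(C'-C)\,r(G)/\kappa>0 .$$
Hence (4) fails at some parameter sequence. This sequence takes finitely many values, so it obeys (C1)–(C3). $\square$

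**Proof of Theorem 2.** Take $\tau_1\ne\tau_2$ in $I$. Some $\kappa$ has $b(\kappa\tau_1)\ne b(\kappa\tau_2)$, since otherwise $b(e^u)$ would be periodic. Apply Lemma 1(a) with $\tau$ uniform on $\{\kappa\tau_1,\kappa\tau_2\}$. Both values always have positive posterior probability, so $B(G)>r(G)$. Now use Theorem 1. $\square$

**Proof of Theorem 3.** Let $s,v\in J$ with $v\ge2s$. In Lemma 1(b), give $\tau=v$ and $\tau=s$ masses proportional to $1$ and $w$. Noisy coordinates then have mean zero and precise coordinates have dispersed means, while $X$ has the same law in both groups. We obtain
$$V_m(b;J)\ge\frac{(1-s/v)^2\displaystyle\int_0^\infty\frac{wf_sf_v}{wf_s+f_v}\,dz}{\{1-b(v)\}^2+w\{b(s)^2+s/v\}}.\tag{10}$$
Choose $w=(s/v)^k$. Then $wf_s\le f_v$, so the integral is at least $w/2$. Thus
$$V_m(b;J)\ge\frac18\Big[(v/s)^k\{1-b(v)\}^2+b(s)^2+s/v\Big]^{-1}.\tag{11}$$
If $\Lambda=0$, let $v\to\infty$ along a sequence on which $v^k\{1-b(v)\}^2\to0$. This gives $C_m(b)\ge1/\{8b(s)^2\}$. Letting $s\downarrow0$ proves (a).

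For (b), choose $c>0$ with $b(\tau)\ge e^{-c/\tau}$ for $\tau\le1$. Use (7) with $h=1\{Z>z_0\}$ and $z_0=4c$. We have
$$P_\tau(Z\le z_0)\le\min\Big\{1,\frac{(z_0/\tau)^k}{\Gamma(k+1)}\Big\},\qquad P_\tau(Z>z_0)\le2^ke^{-z_0/(2\tau)}.\tag{12}$$
The first bound is at most a constant times $\{1-b(\tau)\}^2$, because $\Lambda>0$. The second is at most $2^kb(\tau)^2$ for $\tau\le1$, and $b(\tau)\ge b(1)>0$ for $\tau\ge1$. Theorem 1 completes the proof. $\square$

**Proof of Theorem 4.** Put $\rho=L^{(2-k)/4}$, so that $\rho^2=L^{1-m/4}$. For the lower bound, apply (11) with $s=\kappa=1/\rho$ and $v=L/\rho$. Each of the three terms in brackets is at most $\rho^{-2}$.

For the upper bound, let $\tau\in[\kappa,\kappa L]$. If $\kappa\ge1/\rho$, the rule $d=0$ has risk ratio at most $b_1(\kappa)^{-2}\le4\rho^2$.

Otherwise $\rho\tau\le L$, and we take $h=1\{Z>1/\rho\}$. Markov's inequality gives $Eh^2\le\min\{1,k(k+1)\rho^2\tau^2\}$. Since $b_1(\tau)\ge\min(1,\tau)/2$ and $k\le3/2$, this is at most $15\rho^2b_1(\tau)^2$. The ratio $E(1-h)^2/\{1-b_1(\tau)\}^2$ is at most $4$ for $\tau\le1$. For $\tau>1$, (12) bounds it by
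$$\frac{4\rho^{-2}(\rho\tau)^{2-k}}{\Gamma(k+1)}\le5\rho^{-2}L^{2-k}=5\rho^2 .$$
Apply (7) and Theorem 1. $\square$

**Proof of Theorem 5.** Put $u=\log\tau$, $\beta(u)=b(e^u)$ and
$$\iota(u)=\frac{\beta'^2}{\beta(1-\beta)}=\beta(1-\beta)\ell'^2 .$$
We must show that $k\{C_m(b)-1\}\to\sup\iota$.

*Lower bound.* Use Lemma 1(a), giving $u$ a smooth density on a compact interval $A$. Take it positive in the interior, zero at the ends, and of finite Fisher information. Given $X$, the density of $u$ is this density times a smooth positive function. Its Fisher information $j(X)$ is therefore finite, and does not depend on $k$.

The information in $Z$ about $u$ is $k$. Applying Lemma 2 conditionally on $X$, with $q=1$, gives
$$B(G)-r(G)\ge(\min_A\beta')^2\,E\frac{X^2}{k+j(X)} .$$
By Theorem 1 and monotone convergence,
$$\liminf_{k\to\infty} k\{C_m(b)-1\}\ge(\min_A\beta')^2\,\frac{E(\tau/\beta)}{E\,\tau(1-\beta)} .$$
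As $A$ shrinks to any point $u_0$, the right side tends to $\iota(u_0)$.

*Upper bound.* Let $g(x)=e^x/(1+e^x)$ and $Y=\log(Z/k)$. Take
$$h=g\{\ell(Y)+\Delta(Y)/k\},\qquad\Delta=\tfrac12(\ell'-\ell'')+(2\beta-1)\ell'^2 .$$
The function $\Delta$ is bounded and Lipschitz.

The variable $\xi=Y-u$ satisfies $Ee^{t\xi}=\Gamma(k+t)/\{k^t\Gamma(k)\}$ for $t>-k$. Stirling's expansion shows that $E\xi=-1/(2k)+O(k^{-2})$, that $E\xi^2=1/k+O(k^{-2})$, and that $Ee^{\sqrt k|\xi|}$ is bounded for large $k$.

Write $h=g(\ell(u)+W)$, so that $|W|\le c(|\xi|+1/k)$ for a constant $c$. Taylor's theorem gives, uniformly in $u$,
$$EW=\frac{(2\beta-1)\ell'^2}{k}+O(k^{-3/2}),\qquad EW^2=\frac{\ell'^2}{k}+O(k^{-3/2}),\qquad E|W|^3e^{2|W|}=O(k^{-3/2}).$$

For $F=g^2$ we have $F'/F=2(1-g)$ and $F''/F=2(1-g)(2-3g)$. For $F=(1-g)^2$ we have $F'/F=-2g$ and $F''/F=2g(3g-1)$. In both cases $F'''/F$ is bounded and $F(x+w)\le e^{2|w|}F(x)$. A second-order expansion therefore yields
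$$\frac{Eh^2}{\beta^2}=1+\frac{\iota(u)}k+O(k^{-3/2}),\qquad\frac{E(1-h)^2}{(1-\beta)^2}=1+\frac{\iota(u)}k+O(k^{-3/2}),$$
uniformly in $u$. Apply (7) and Theorem 1. $\square$

**Proof of Theorem 6.** *Upper bounds.* The convolution rule for Laplace transforms gives $E_\tau P_j(Z)=\tau^j/(1+\tau)^2$. Completeness of the gamma family then gives $P_0+2P_1+P_2=1$.

Let $Q=(\sqrt{P_0}+\sqrt{P_2})^2$. The rule (5) has $(1-h)^2=P_0/Q$ and $h^2=P_2/Q$. By (7), its risk is at most $r/\inf_zQ(z)$.

For $k>2$, the Cauchy–Schwarz inequality applied to the defining integrals gives $P_1\le\gamma\sqrt{P_0P_2}$, where $\gamma^2=(k-1)/(k-2)$. Since $4\sqrt{P_0P_2}\le Q$,
$$1=Q+2\big(P_1-\sqrt{P_0P_2}\big)\le Q\,\frac{1+\gamma}{2}.$$
This is the upper bound in (6).

For $k=2$ we show that $\sqrt Q\ge6/7$. Put $y=e^{-z/4}$ and $a=\int_0^1e^{-zx}dx$, so that $P_0=y^4$ and $P_2=1-2a+y^4$. We may assume $y^2<6/7$. The claim is then equivalent to $a-\frac67y^2-\frac{13}{98}\le0$.

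Simpson's rule overestimates integrals of functions with positive fourth derivative. Hence $12a\le1+4y+2y^2+4y^3+y^4$, and
$$12\Big(a-\frac67y^2-\frac{13}{98}\Big)\le\Big(y-\frac13\Big)^2\Big(y^2+\frac{14}3y-\frac{37}7\Big)-\frac{8y}{189}-\frac2{441}.$$
Since $y<13/14$, we have $y^2+14y/3<109/21<37/7$. The right side is therefore negative.

*Lower bound in (6).* In Lemma 1(b), take $v=2$ and $T\sim\mathrm{Beta}(k/2,k/2)$. Put $D=\operatorname{Var}T=1/\{4(k+1)\}$. Then $E\,T(1-T)=kD$ and $E(1-T)^2=(k+2)D$. Also
$$\{T-b_1(2T)\}^2=\frac{T^2(T-1/2)^2}{(T+1/2)^2}\le\frac T2\Big(T-\frac12\Big)^2,$$
and by symmetry the right side has expectation $D/4$.

Apply Lemma 2 with $\psi(t)=t$ and $q(t)=t(1-t)$. Here $\mathcal I(t)=k/t^2$ and $(q\pi)'/\pi=k(1/2-t)$, so
$$E\operatorname{Var}(T\mid Z)\ge\frac{k^2D^2}{k(k+2)D+k^2D}=\frac{kD}{2(k+1)} .$$
Consequently
$$C_m(b_1)\ge\frac{k+k/(2k+2)}{k+1/4}=1+\frac{m-2}{(m+2)(2m+1)} .$$

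*Lower bound for $m=4$.* In (10), take $s=3/2$ and $w=3(s/v)^2$. Multiply numerator and denominator by $v^2$ and let $v\to\infty$. The denominator tends to $1+3s^2b_1(s)^2=3.43$. By Fatou's lemma,
$$C_4(b_1)\ge\frac{2.25}{3.43}\int_0^\infty\frac{3xe^{-x}}{1+3e^{-x}}\,dx=\frac{2.25}{3.43}\{-\mathrm{Li}_2(-3)\}.$$
The inversion formula for the dilogarithm and its alternating series give
$$-\mathrm{Li}_2(-3)=\frac{\pi^2}6+\frac{\log^23}2+\mathrm{Li}_2(-\tfrac13)\ge\frac{\pi^2}6+\frac{\log^23}2-\frac13+\frac1{36}-\frac1{243}>1.938 .$$
Hence $C_4(b_1)>1.27$. $\square$
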